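# Lifting *k*-Partition Facets in Survivable Network Design: A Short Proof and a Corrected Converse

Claude

*Autonomous unpublished manuscript*

This paper considers the single-facility multicommodity network design problem in which all traffic must remain routable after any single edge failure. Agarwal (2013) proved that if each subset of a node partition induces a two-edge-connected subgraph, then the facets of the problem obtained by shrinking the subsets lift to facets of the original problem. We derive this result from one elementary observation about inequalities with nonnegative coefficients, applied twice. The proof constructs neither routings nor affinely independent solutions. The published theorem also asserts, without proof, that the connectivity condition is necessary. A triangle with unit demands shows that this is false. In its place we give a necessary and sufficient condition for a given facet to lift for all demands within the subsets. This condition coincides with two-edge-connectivity when the zero-coefficient edges of the facet form a forest in the shrunken graph.

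*Subject classifications:* survivable network design; metric inequalities; projection; facets; *k*-partition.

## 1. Introduction and Problem Formulation

In the survivable network design problem (SNDP), we are given an undirected graph $G=(V,E)$ and a demand $d_{pq}\ge 0$ for each pair of nodes. Integer capacities $x_e\ge 0$ are to be installed at minimum cost so that, whichever edge $t$ fails, all demands can be routed simultaneously in $G-t$. Demands may be split and freely rerouted.

One way to find strong inequalities for this problem is to partition $V$ into $k$ subsets, shrink each subset to a node, and study the resulting $k$-node problem. The key theorem of Agarwal (2013, Theorem 1) states that a facet of the small problem, extended by zero coefficients, is a facet of the original problem if and only if each subset induces a two-edge-connected subgraph.

Agarwal proves the "if" assertion by building a square matrix of tight solutions and checking their affine independence. To verify that these solutions are feasible, he distinguishes two kinds of demands and two kinds of faults, and joins paths of the small graph to paths inside the subsets.

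We prove the same assertion, with no additional hypothesis, by deleting inequalities. A system with nonnegative coefficients is projected by deleting every inequality that contains an eliminated variable. Applied to the constraints of SNDP, this rule leaves the small problem. Applied to the facets of SNDP, it therefore leaves a description of the small polyhedron, and such a description must contain every facet of that polyhedron.

The "only if" assertion is not argued in Agarwal (2013), and **it is false as stated**. We give a counterexample and then prove a corrected converse, in which the demands inside the subsets are allowed to vary.

Section 2 discusses earlier work, and §3 gives the formulation and the deletion rule. The lifting theorem is proved in §4. Section 5 treats the converse, and §6 concludes.

## 2. Literature Review

For network design without failures, the lifting of $k$-partition facets is due to Agarwal (2006). Related lifting theorems were obtained by Raack et al. (2011) for cuts and by Hamid and Agarwal (2015) for the two-facility problem. Atamtürk and Günlük (2017) survey this work. For the survivable problem, Stoer and Dahl (1994) study a polyhedron in the capacity variables, and Bienstock and Muratore (2000) study the two-node case. The theorem considered here is that of Agarwal (2013), whose proof is the only earlier one known to us.

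Our ingredients are classical. Metric inequalities go back to Iri (1971) and Onaga and Kakusho (1971), and Avella et al. (2007) use them to study the capacity polyhedron without failures. Identifying nodes at distance zero is a standard operation on metrics. Lemma 1 below is the trivial case of Fourier–Motzkin elimination in which each eliminated variable appears with only one sign. Its device of giving some edges a very large capacity also occurs in Agarwal's proof. For the general relation between facets and projection, see Balas and Oosten (1998). Our contribution is the reduction of the lifting theorem to two uses of this lemma, together with the results of §5.

## 3. The Projection Polyhedron

A *metric* on $V$ is a nonnegative symmetric function $\mu$ on node pairs that satisfies $\mu_{pp}=0$ and the triangle inequality. Distinct nodes may be at distance zero. The *cut metric* of $W\subseteq V$ equals one on pairs separated by $W$ and zero otherwise. We write $\mu_e=\mu_{pq}$ for an edge $e=pq$, and $\mu d=\sum_{p<q}\mu_{pq}d_{pq}$.

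As in Agarwal (2013, §§3–4), the polyhedron under study is defined by the *capacity formulation*:

$$
x\ge 0,\qquad \sum_{e\in E\setminus\{t\}}\mu_e x_e\ \ge\ \mu d\quad\text{for all metrics }\mu\text{ on }V\text{ and all }t\in E. \tag{1}
$$

Let $X$ be the set of integer solutions of (1), and let $P=\operatorname{conv}X$. The metrics form a finitely generated cone, so (1) is equivalent to a finite subsystem. By the theorem of Iri and of Onaga and Kakusho, $x\ge0$ satisfies the inequalities for a fault $t$ exactly when the demands can be routed in $G-t$. That theorem explains the formulation but is not used in our proofs.

Increasing a capacity preserves feasibility, so $P+\mathbb R^E_+=P$. Hence, if $P$ is nonempty, it is full-dimensional and its facet inequalities have nonnegative coefficients. We use the following textbook fact (Schrijver 1986, §8.4), identifying inequalities that are positive multiples of each other.

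> **(F)** A full-dimensional polyhedron is described by its facet inequalities. Every finite system describing it contains all of them, and they are precisely the irredundant members of that system.

We call an inequality $ax\ge b$ a *row*, and say that it is *supported on* $S\subseteq E$ if $a_e=0$ for all $e\notin S$. Let $\pi_S$ denote projection onto the coordinates in $S$.

**Lemma 1.** *Consider a system of rows $ax\ge b$ with $a\ge0$ that is equivalent to a finite subsystem. A vector $y\in\mathbb R^S$ extends to a solution of the system if and only if it satisfies the rows supported on $S$. The added coordinates can be chosen integer.*

**Proof.** Necessity is clear. For sufficiency, give every coordinate outside $S$ the value $\theta$. The rows supported on $S$ hold by assumption, and the left-hand side of every other row tends to infinity with $\theta$. A large integer $\theta$ therefore satisfies the finite subsystem. □

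## 4. The *k*-Partition Subproblem and the Lifting Theorem

Let $V_1,\dots,V_k$ be a partition of $V$, and let $G_i$ be the subgraph induced by $V_i$. The edges of the $G_i$ are called *internal*. Let $E'$ be the set of all other edges. We assume $E'\neq\emptyset$, since otherwise there is no facet to lift.

Shrinking each $V_i$ to a node, while keeping parallel edges distinct, gives a multigraph $G'=(V',E')$ with demands

$$
d'_{ij}=\sum_{p\in V_i}\sum_{q\in V_j}d_{pq}\qquad(i\ne j).
$$

Define $X'$ and $P'$ from $(G',d')$ as $X$ and $P$ were defined from $(G,d)$. For $\alpha'\in\mathbb R^{E'}$, let $\alpha\in\mathbb R^E$ be its extension by zeros.

A graph is *two-edge-connected* if it is connected and remains so after the deletion of any one edge. A single node qualifies. Thus $G_i$ is two-edge-connected exactly when $G_i-t$ is connected for every $t\in E$.

**Theorem 1** (Agarwal 2013). *Suppose that every $G_i$ is two-edge-connected. If $\alpha'x'\ge\beta$ defines a facet of $P'$, then $\alpha x\ge\beta$ defines a facet of $P$.*

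**Proof.** First apply Lemma 1 to system (1), with $S=E'$. The row for $(\mu,t)$ is supported on $E'$ exactly when $\mu_e=0$ for every internal edge $e\ne t$. Since each $G_i-t$ is connected, the triangle inequality shows that this happens exactly when $\mu$ vanishes within each $V_i$. Such a $\mu$ is the same thing as a metric $\mu'$ on $V'$, because $\mu_{pq}$ then depends only on the subsets containing $p$ and $q$. The rows supported on $E'$ are therefore

$$
x'\ge0,\qquad \sum_{e\in E'\setminus\{t\}}\mu'_e x'_e\ \ge\ \mu'd'\quad\text{for all metrics }\mu'\text{ on }V'\text{ and all }t\in E. \tag{2}
$$

The rows with $t\in E'$, together with $x'\ge0$, define $X'$. They imply the rows with $t\notin E'$, which only add a nonnegative term on the left. Hence $\pi_{E'}(X)=X'$. Taking convex hulls gives $\pi_{E'}(P)=P'$, and in particular $P\neq\emptyset$.

Now apply Lemma 1 to the facet inequalities of $P$. Those supported on $E'$ describe $\pi_{E'}(P)=P'$. By (F), the inequality $\alpha'x'\ge\beta$ is one of them. □

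## 5. The Converse

### 5.1. A Counterexample

Let $G$ be the triangle on $\{1,2,3\}$, with $V_1=\{1\}$ and $V_2=\{2,3\}$. Then $G_2$ is a single edge and is not two-edge-connected. Take $d_{12}=d_{13}=1$ and $d_{23}=s$, where $s$ is a positive integer.

If edge $pq$ fails and $r$ is the third node, the corresponding rows of (1) are equivalent to

$$
x_{pr}\ge d_{pr}+d_{pq},\qquad x_{qr}\ge d_{qr}+d_{pq}.
$$

Indeed, these two rows come from the cut metrics of $\{p\}$ and $\{q\}$, and they imply the others because $\mu_{pq}\le\mu_{pr}+\mu_{qr}$. The multigraph $G'$ has two parallel edges and demand 2. Consequently,

$$
P=\{x:\ x_{12},\,x_{13},\,x_{23}\ge s+1\},\qquad P'=\{x':\ x'_{12},\,x'_{13}\ge2\}.
$$

For $s=1$, both facets of $P'$ lift to facets of $P$. This disproves the "only if" assertion of Agarwal (2013, Theorem 1).

For $s=2$, neither facet lifts, although $G$, the partition, and $P'$ are unchanged. Thus no condition that ignores the demands inside the subsets can be necessary and sufficient for each individual instance. We therefore ask when a facet lifts whatever those demands may be.

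### 5.2. The Exact Condition

Fix $G$, the partition, the demands $d'$, and a facet-defining inequality $\alpha'x'\ge\beta$ of $P'$. Let $H$ be the graph on $V$ formed by the edges with $\alpha_e=0$. It contains every $G_i$.

**Theorem 2.** *The following are equivalent.*

*(a) The inequality $\alpha x\ge\beta$ defines a facet of $P$ for every demand matrix $d\ge0$ that shrinks to $d'$.*

*(b) For every $t\in E$, each $V_i$ lies in a single connected component of $H-t$.*

*If (b) fails, then (a) can be violated, starting from any such $d$, by raising one demand inside one subset.*

**Proof.** Assume (b), and let $S=\{e:\alpha_e>0\}\subseteq E'$. If the row of (1) for $(\mu,t)$ is supported on $S$, then $\mu$ vanishes on the edges of $H-t$. By (b), it vanishes within each $V_i$, so the row belongs to (2). Conversely, every row of (2) is a row of (1). The two systems thus have the same rows supported on $S$.

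Their integer solution sets are $X$ and $X'$, so Lemma 1 gives $\pi_S(X)=\pi_S(X')$. Hence $Q=\pi_S(P)=\pi_S(P')$ is a nonempty, full-dimensional polyhedron.

By Lemma 1, the facet inequalities of $P'$ supported on $S$ describe $Q$. Our inequality is irredundant among all facet inequalities of $P'$, so it is irredundant among these and defines a facet of $Q$. The facet inequalities of $P$ supported on $S$ also describe $Q$. By (F), they include $\alpha x\ge\beta$, which proves (a).

Now suppose that $u,v\in V_i$ lie in different components of $H-t$. Let $\mu$ be the cut metric of the component containing $u$, and let $\varepsilon$ be the smallest positive coefficient of $\alpha$. Every edge $e\neq t$ with $\mu_e=1$ lies outside $H$, so $\alpha_e\ge\varepsilon$. Therefore every $x\in P$ satisfies

$$
\alpha x\ \ge\ \varepsilon\sum_{e\ne t}\mu_ex_e\ \ge\ \varepsilon\,\mu d\ \ge\ \varepsilon\,d_{uv}.
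$$

Raising $d_{uv}$ above $\beta/\varepsilon$ does not change $d'$, but leaves no point of $P$ with $\alpha x=\beta$. Hence (a) fails. □

**Corollary 1.** *Suppose that the edges $e\in E'$ with $\alpha'_e=0$ form a forest in $G'$, where two parallel edges count as a cycle. Then $\alpha x\ge\beta$ defines a facet of $P$ for every $d\ge0$ that shrinks to $d'$ if and only if every $G_i$ is two-edge-connected.*

**Proof.** Consider a path of $H$ between two nodes of $V_i$. If it used any edges of $E'$, they would form a closed trail in $G'$ and so contain a cycle. The path therefore stays in $G_i$. Thus (b) says exactly that $G_i-t$ is connected for all $i$ and $t$. □

The forest hypothesis holds for all the inequalities displayed in the main text of Agarwal (2013). Inequalities $B2$, $T2$, and $R1C$ have no zero coefficient on $E'$. Inequalities $B1$, $T1$, and $R1B$ have one, and $R1A$ has two, on nonadjacent edges. Corollary 1 applies to each of them whenever it defines a facet of $P'$.

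## 6. Conclusion

When the subsets of a partition induce two-edge-connected subgraphs, the $k$-node polyhedron is a projection of the original one, and its facets lift because projection only deletes inequalities. Both statements follow from Lemma 1. Two-edge-connectivity is not necessary for an individual instance. For a facet to lift regardless of the demands inside the subsets, it is necessary and sufficient that, after any single failure, the nodes of each subset remain joined by zero-coefficient edges.
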